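\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\hx}{\mathcal{H}_{\xx}}
\newcommand{\hy}{\mathcal{H}_{\yy}}
\newcommand{\mx}{\mathsf{m}_{\xx}}
\newcommand{\my}{\mathsf{m}_{\yy}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ball}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hs}{\mathsf{HS}}
\newcommand{\nor}[1]{\Vert #1\Vert}
\newcommand{\opnorm}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}

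\title{\sffamily\bfseries Excess Risk Bounds for Low-Rank Surrogate Regression Without Operator Bernstein Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the excess risk bound of Luise, Stamos, Pontil and Ciliberto for least squares under a trace norm constraint, with inputs and outputs in Hilbert spaces. We give a short proof that uses no concentration result other than Markov's inequality. The optimality condition of the estimator reduces the problem to two one-sided estimates. One is obtained by resampling a single input, the other by revealing the observations one at a time. We recover the bound with its stated leading constant, an absolute constant in its logarithm and an explicit remainder. The same argument covers the Hilbert-Schmidt constraint.
\end{abstract}

\section{Introduction}

A common way to predict structured objects, such as rankings or graphs, is to embed them in a Hilbert space, solve a regression problem there, and decode the result \citep{ciliberto2016}. To exploit linear relations among the coordinates of the embedding, \citet{luise2019} regularize this regression with the trace norm. Their main statistical result (Thm.~3 in that work) bounds the excess risk in high probability, with no reference to the dimension of the input or output space.

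The original proof compares empirical and expected risk uniformly over a trace norm ball. This calls for two-sided bounds on a covariance operator, a cross-covariance operator and a scalar average. The first two come from the self-adjoint and non-self-adjoint Bernstein inequalities of \citet{minsker2017}, supported by two lemmas on variance operators. These inequalities rest in turn on Lieb's concavity theorem and on a passage from matrices to operators. Their recent simplification by \citet{martinez2026} retains both ingredients. The elementary analysis of ridge regression by \citet{mourtada2022} avoids matrix concentration, but it concerns a different estimator and gives bounds in expectation.

\paragraph{Contributions} We prove the theorem from the spectral theorem, Markov's inequality and elementary scalar inequalities. Starting from the optimality condition, rather than from uniform convergence, removes the scalar average. It also leaves room to lose constant factors of the excess risk, and this makes the other two estimates easy. For the covariance we only need a lower bound up to a factor of two, which follows from one computation carried out directly in Hilbert space. For the cross term we need neither operator norms nor variance operators.

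The ideas we combine have known sources. Reducing least squares to a noise term and a lower bound on a quadratic form is standard \citep[see e.g.][]{mendelson2015,oliveira2016}, and \citet{page2019} start from a similar inequality for scalar constrained kernel estimators. Our covariance lemma specializes the method of exchangeable pairs \citep{chatterjee2007,mackey2014}, with a test function vanishing at zero as in \citet{hsu2012} and \citet{minsker2017}. We apply it to a suitably uncentered operator, so that the usual differential inequality is not needed. Our noise lemma bounds an offset process in the sense of \citet{liang2015}; see \citet{kanade2022} for general tail bounds. Its proof follows the principle of \citet{rakhlin2017} that regret inequalities yield tail bounds, using the follow-the-regularized-leader potential \citep[see e.g.][]{shalev2012}.

\paragraph{Paper Organization} Sec.~\ref{sec:background} fixes the setting. Sec.~\ref{sec:analysis} states the bound and discusses its consequences, and Sec.~\ref{sec:conclusions} concludes. The Appendix contains the complete proof.

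\section{Background}\label{sec:background}

\subsection{The Surrogate Problem}

Let $\rho$ be a distribution on $\xx\times\yy$, with $\yy$ compact. Let $\hx$ and $\hy$ be separable real reproducing kernel Hilbert spaces on $\xx$ and $\yy$, with bounded measurable feature maps $\phi$ and $\psi$. We set
\[
\mx=\sup_{x}\nor{\phi(x)},\qquad \my=\sup_{y}\nor{\psi(y)},\qquad C=\EE\,\phi(x)\otimes\phi(x).
\]
The surrogate risk of $g:\xx\to\hy$ is $\risk(g)=\EE\nor{g(x)-\psi(y)}^2$. We consider functions $g=G\phi(\cdot)$ with $G:\hx\to\hy$ a Hilbert-Schmidt operator. The Hilbert-Schmidt and trace norms satisfy $\nor{G}_\hs\le\nor{G}_*$. Given $n$ independent samples $(x_i,y_i)$ from $\rho$, the estimator is $\hat g=\hat G\phi(\cdot)$, where
\begin{equation}\label{eq:ivanov}
\hat G\in\argmin_{\nor{G}_*\le\gamma}\ \frac1n\sum_{i=1}^n\nor{G\phi(x_i)-\psi(y_i)}^2 .
\end{equation}

\subsection{Decoding}

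A loss $\ell$ on $\yy$ is a \emph{structure encoding loss function} (SELF) if $\ell(y,y')=\scal{\psi(y)}{V\psi(y')}$, with $\psi$ continuous and $V$ a bounded operator. The associated decoding is $\mathsf{d}(h)\in\argmin_y\scal{\psi(y)}{Vh}$. Let $f_*$ minimize $\mathcal{E}(f)=\EE\,\ell(f(x),y)$ and let $g_*$ minimize $\risk$. By \citet[Thm.~2]{ciliberto2016}, there is a constant $\mathsf{q}_\ell$, depending only on $\opnorm{V}\my$, such that every measurable $g$ satisfies
\begin{equation}\label{eq:comparison}
\mathcal{E}(\mathsf{d}\circ g)-\mathcal{E}(f_*)\le\mathsf{q}_\ell\sqrt{\risk(g)-\risk(g_*)}.
\end{equation}
We use this fact only for Cor.~\ref{cor:structured}.

\section{Theoretical Analysis}\label{sec:analysis}

We work under the hypothesis of \citet{luise2019}.

\begin{assumption}\label{asm}
The risk $\risk$ has a minimizer $g_*=G_*\phi(\cdot)$ with $\nor{G_*}_*<\infty$.
\end{assumption}

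\noindent As in that work, we take $\gamma=\nor{G_*}_*$. If $\gamma$, $\my$ or $C$ is zero, so is the excess risk, and we exclude these cases. To make the remainder explicit, let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $C$ and define
\[
B=\my+\mx\gamma,\qquad N=\frac{36\,\mx^2}{\opnorm{C}},\qquad
d=\min\Big\{k\ge0:\ B^2\gamma^2\sum_{j>k}\mu_j\le\my^2\Big\}.
\]
The integer $d$ is finite because $\tr C\le\mx^2$. None of these quantities depends on the sample size or on the confidence level.

\begin{theorem}\label{thm:main}
Under Asm.~\ref{asm}, let $\hat G$ be any solution of \eqref{eq:ivanov} with $\gamma=\nor{G_*}_*$. Let $n\geq1$ and $\delta\in(0,1)$, and set $K=112B^2\log(2N/\delta)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] With $\mathsf{r}=e^5$ and $\mathsf{c}=2\mx\opnorm{C}^{1/2}\nor{G_*}_*^2+\mx\risk(g_*)\nor{G_*}_*$,
\[
\risk(\hat g)-\risk(g_*)\le(\my+\mathsf{c})\sqrt{\frac{4\log(\mathsf{r}/\delta)}{n}}+\frac{K+10B^2d}{n}.
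\]
\item[(ii)] With $\tilde{\mathsf{c}}=2\mx\opnorm{C}^{1/2}\nor{G_*}_*^2+\mx\sqrt{\risk(g_*)}\,\nor{G_*}_*$,
\[
\risk(\hat g)-\risk(g_*)\le\tilde{\mathsf{c}}\,\sqrt{\frac{20}{n}}+\frac{K}{n}.
\]
\end{enumerate}
\end{theorem}

\noindent Both parts come from one inequality, proved in Appendix~\ref{app:proof}. It has two ingredients. First, $C$ is at most twice the empirical covariance, up to an error of order $\log(n/\delta)/n$ (Lemma~\ref{lem:cov}). Second, the empirical correlation of $(G-G_*)\phi$ with the noise is at most a quarter of the excess risk of $G$, up to an error that does not depend on $G$ (Lemma~\ref{lem:noise}).

\paragraph{Discussion} Part (i) is Thm.~3 of \citet{luise2019} as stated there, with $\mathsf{r}$ and the $O(n^{-1})$ term made explicit. The derivation in their Appendix~B produces $\sqrt{\risk(g_*)}$, which becomes $\risk(g_*)$ in its last lines. The two readings differ, so we prove both. Since $20\le4\log(\mathsf{r}/\delta)$, part (ii) implies the square root version, and it does so without the term $\my$. The remainder in (i) depends on the spectrum of $C$ through $d$. The remainder in (ii) depends on it only through a logarithm, as in the original derivation. For inputs uniform on the unit sphere of $\mathbb{R}^p$ with the linear kernel, for instance, $N=36p$. Bounds whose leading term scales with $\sqrt{\risk(g_*)}$ are known as optimistic rates \citep{srebro2010}.

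The proof uses only three properties of the constraint set: it is convex, it contains $G_*$, and it lies in the Hilbert-Schmidt ball of radius $\gamma$. Thm.~\ref{thm:main} therefore also holds for the Hilbert-Schmidt constraint, with $\nor{G_*}_\hs$ in place of $\nor{G_*}_*$ throughout. In particular, the extra term $\mx^2\nor{G_*}_\hs^2$ in the leading constant that \citet{luise2019} obtain for that estimator is not needed. The trace norm may well be preferable on low-rank problems, but a comparison of these upper bounds does not show it.

\paragraph{Bounds for the Decoded Estimator} Inserting part (i) in \eqref{eq:comparison} and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ recovers the guarantee for structured prediction.

\begin{corollary}\label{cor:structured}
In the setting of Thm.~\ref{thm:main}, let $\ell$ be SELF and $\hat f=\mathsf{d}\circ\hat g$. With probability at least $1-\delta$,
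\[
\mathcal{E}(\hat f)-\mathcal{E}(f_*)\le\mathsf{q}_\ell\left(\frac{4(\my+\mathsf{c})^2\log(\mathsf{r}/\delta)}{n}\right)^{1/4}+\mathsf{q}_\ell\sqrt{\frac{K+10B^2d}{n}}.
\]
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

We derived the excess risk bound for trace norm constrained surrogate regression from the optimality condition of the estimator and two elementary one-sided estimates. We have not treated the multitask variant in which each task has its own sample. Since our argument does not distinguish the trace norm ball from the Hilbert-Schmidt ball, it would be interesting to find an equally short one that shows when low rank helps.

\appendix
\section*{\LARGE Appendix}

Appendix~\ref{app:proof} deduces Thm.~\ref{thm:main} from two lemmas, and Appendix~\ref{app:lemmas} proves them.

\section{Proof of the Excess Risk Bound}\label{app:proof}

Inner products of operators are Hilbert-Schmidt inner products. For a positive operator $A$ on $\hx$ we write $\nor{D}_A^2=\tr(DAD^*)$. For $\lambda>0$, define
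\[
\varepsilon=\psi(y)-G_*\phi(x),\quad \xi=\varepsilon\otimes\phi(x),\quad C_\lambda=C+\lambda I,\quad
v(\lambda)=\EE\big[\nor{\varepsilon}^2\scal{\phi(x)}{C_\lambda^{-1}\phi(x)}\big].
\]
Then $\nor{\varepsilon}\le B$, $\EE\nor{\varepsilon}^2=\risk(g_*)$ and $\scal{D}{\xi}=\scal{D\phi(x)}{\varepsilon}$. A subscript $i$ refers to the $i$-th observation, and we set $\hat\xi=\frac1n\sum_i\xi_i$ and $\hat C=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$.

The excess risk $\Delta(G)=\risk(G\phi)-\risk(g_*)$ equals $\nor{G-G_*}_C^2-2\scal{G-G_*}{\EE\xi}$. It is nonnegative for every $G$, so its linear part vanishes:
\begin{equation}\label{eq:excess}
\EE\xi=0,\qquad \Delta(G)=\nor{G-G_*}_C^2=\EE\nor{(G-G_*)\phi(x)}^2 .
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\textbf{STEP 1 (optimality).} Let $D=\hat G-G_*$, so that $\nor{D}_\hs\le2\gamma$. For $s\in[0,1]$ the operator $G_*+sD$ is feasible, and its empirical risk is a constant plus $s^2\nor{D}_{\hat C}^2-2s\scal{D}{\hat\xi}$. The minimum is attained at $s=1$, so the derivative there is nonpositive:
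\[
\nor{D}_{\hat C}^2\le\scal{D}{\hat\xi}.
\]

\noindent\textbf{STEP 2 (absorption).} Fix $\lambda\ge\mx^2/n$. Apply Lemma~\ref{lem:cov} with $t_1=\log(2n/\delta)$ and Lemma~\ref{lem:noise} with $t_2=\log(2/\delta)$. With probability at least $1-\delta$ both conclusions hold, and with Step 1 they give
\[
\Delta(\hat G)\le2\nor{D}_{\hat C}^2+\frac{24\mx^2\gamma^2t_1}{n}
\le\frac{\Delta(\hat G)}{2}+\frac{\lambda\gamma^2}{4}+\frac{5v(\lambda)+32B^2t_2+24\mx^2\gamma^2t_1}{n}.
\]
Rearranging,
\begin{equation}\label{eq:master}
\Delta(\hat G)\le\frac{\lambda\gamma^2}{2}+\frac{10\,v(\lambda)}{n}+\frac{64B^2\log(2/\delta)+48\mx^2\gamma^2\log(2n/\delta)}{n}.
\end{equation}

\noindent\textbf{FINAL STEP (choice of $\lambda$).} From the definitions of $v$ and $d$,
\[
v(\lambda)\le B^2\sum_j\frac{\mu_j}{\mu_j+\lambda}\le\frac{\my^2}{\gamma^2\lambda}+B^2d
\qquad\text{and}\qquad
v(\lambda)\le\frac{\mx^2\risk(g_*)}{\lambda}.
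\]
Both bounds have the form $a^2/\lambda+b$, with $(a,b)=(\my/\gamma,\,B^2d)$ and $(a,b)=(\mx\sqrt{\risk(g_*)},\,0)$ respectively. For $\lambda=\mx^2/n+(a/\gamma)\sqrt{20/n}$, the first two terms of \eqref{eq:master} sum to at most
\[
a\gamma\sqrt{\frac{20}{n}}+\frac{10b+B^2/2}{n}.
\]
In the last term we use $\log n\le\log N+\sqrt{n/N}$. The square root contributes $8\mx\opnorm{C}^{1/2}\gamma^2/\sqrt n$. Since $8\le2\sqrt{20}$, $\mx\gamma\le B$ and $N\ge36$, we obtain
\[
\Delta(\hat G)\le\big(a\gamma+2\mx\opnorm{C}^{1/2}\gamma^2\big)\sqrt{\frac{20}{n}}+\frac{10b+112B^2\log(2N/\delta)}{n}.
\]
The first choice of $(a,b)$ gives (i), because $20\le4\log(e^5/\delta)$. The second gives (ii).
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:cov}
For $t\ge1/2$, with probability at least $1-ne^{-t}$,
\[
C\preceq2\hat C+\frac{6\mx^2t}{n}\,I .
\]
\end{lemma}

\begin{proof}
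Rescale $\phi$ so that $\mx=1$. Let $H=\frac n6(C-2\hat C)$, and let $H'$ be the same operator with $x_1$ replaced by an independent copy $x_1'$. Write $X=\phi(x_1)\otimes\phi(x_1)$ and $X'=\phi(x_1')\otimes\phi(x_1')$. Then
\begin{equation}\label{eq:swap}
H-H'=\tfrac13(X'-X),\qquad (H-H')^2\preceq\tfrac29(X'^2+X^2)\preceq\tfrac29(X'+X).
\end{equation}
The operators $H$ and $H'$ are self-adjoint with trace norm at most $n/2$, so all the traces below are bounded random variables. Take orthonormal eigenbases with $Hu_j=\alpha_ju_j$ and $H'w_k=\beta_kw_k$. Convexity of the exponential gives $(\alpha-\beta)(e^\alpha-e^\beta)\le\frac12(\alpha-\beta)^2(e^\alpha+e^\beta)$. Evaluate this at $(\alpha_j,\beta_k)$, multiply by $\scal{u_j}{w_k}^2$ and sum over $j,k$. The result is the mean value trace inequality of \citet{mackey2014},
\[
\tr\big[(H-H')(e^H-e^{H'})\big]\le\tfrac12\tr\big[(H-H')^2(e^H+e^{H'})\big].
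\]
Since $(H,H')$ and $(H',H)$ have the same law, $2\,\EE\tr[(H-H')e^H]\le\EE\tr[(H-H')^2e^H]$. By \eqref{eq:swap} this implies
\[
\EE\tr\big[(X'-2X)e^H\big]\le0 .
\]
We may replace $X'$ by $C$, because it is independent of $H$. We may replace $X$ by $\hat C$, because $H$ is symmetric in $x_1,\dots,x_n$. Hence $\EE\tr[He^H]\le0$, and the function $h(s)=s(e^s-1)$ satisfies
\[
\EE\tr h(H)\le-\EE\tr H=\tfrac n6\tr C\le\tfrac n6 .
\]
Now $h\ge0$ on $\mathbb{R}$, and $h(s)\ge e^s/6$ for $s\ge1/2$. If $H$ has an eigenvalue above $t$, then $\tr h(H)\ge e^t/6$. By Markov's inequality this has probability at most $ne^{-t}$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\lambda\ge\mx^2/n$, $t>0$ and $\ball=\{G:\nor{G}_\hs\le\gamma\}$. With probability at least $1-e^{-t}$, every $G\in\ball$ satisfies
\[
\scal{G-G_*}{\hat\xi}\le\frac{\Delta(G)}{4}+\frac{\lambda\gamma^2}{8}+\frac{5v(\lambda)}{2n}+\frac{16B^2t}{n}.
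\]
\end{lemma}

\begin{proof}
Dividing $\psi$, $G$, $G_*$ and $\gamma$ by $B$ divides both sides by $B^2$, so we may assume $B=1$. Then $\nor{\varepsilon}\le1$ and $\mx\gamma\le1$. Write $v=v(\lambda)$, and for $0\le k\le n$ define
\[
F_k(G)=\sum_{i\le k}\scal{G-G_*}{\xi_i}-\frac{n+k}{8}\Delta(G)-\frac{n\lambda}{8}\nor{G}_\hs^2,
\qquad \Phi_k=\sup_{G\in\ball}F_k(G).
\]
It suffices to show that $\Phi_n\le\frac52v+16t$ with probability at least $1-e^{-t}$.

Let $G_k$ maximize the strongly concave quadratic $J_k=F_{k-1}-\Delta/8$ over $\ball$. This is a projection onto $\ball$ in an equivalent Hilbert norm, so $G_k$ exists and is a continuous function of $\xi_1,\dots,\xi_{k-1}$. For $G\in\ball$, first-order optimality of $G_k$ and Young's inequality give, respectively,
\[
J_k(G)\le J_k(G_k)-\frac n8\nor{G-G_k}_{C_\lambda}^2,
\qquad
\scal{G-G_k}{\xi_k}\le\frac n8\nor{G-G_k}_{C_\lambda}^2+q_k,
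\]
where $q_k=\frac2n\nor{\xi_k}^2_{C_\lambda^{-1}}=\frac2n\nor{\varepsilon_k}^2\scal{\phi(x_k)}{C_\lambda^{-1}\phi(x_k)}$. Add these inequalities, and use $F_k(G)=J_k(G)+\scal{G-G_*}{\xi_k}$ and $F_{k-1}(G_k)\le\Phi_{k-1}$. This yields
\begin{equation}\label{eq:increment}
\Phi_k-\Phi_{k-1}\le z_k-\frac{\Delta(G_k)}{8},\qquad z_k=\scal{G_k-G_*}{\xi_k}+q_k .
\end{equation}

Let $\EE_{k-1}$ denote expectation given the first $k-1$ observations. We have $|\scal{G_k-G_*}{\xi_k}|\le2$ and $0\le q_k\le2$, so $|z_k|\le4$. By \eqref{eq:excess},
\[
\EE_{k-1}z_k=\EE q_k=\frac{2v}{n},\qquad
\EE_{k-1}z_k^2\le2\Delta(G_k)+2\,\EE q_k^2\le2\Delta(G_k)+\frac{8v}{n}.
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\EE_{k-1}e^{z_k/16}\le\exp\left(\frac1{16}\Big(\frac{\Delta(G_k)}{8}+\frac{5v}{2n}\Big)\right).
\]
The term $\Delta(G_k)/8$ cancels against the one in \eqref{eq:increment}, so $\EE_{k-1}e^{\Phi_k/16}\le e^{\Phi_{k-1}/16}\,e^{5v/(32n)}$. As $\Phi_0\le0$, we conclude that $\EE e^{\Phi_n/16}\le e^{5v/32}$. Markov's inequality completes the proof.
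\end{proof}

\end{document}
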